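\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Dasaratha's Theorems\\ on Centrality in Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider an undirected network on $n$ agents with independent links and maximum expected degree $\Delta$. Suppose the largest eigenvalue of the matrix of link probabilities grows faster than $\sqrt{\Delta\log n}$. Dasaratha showed that, with high probability, eigenvector centrality is close in Euclidean norm to its value on the expected network, provided the spectral gap does not vanish. The same holds for Katz-Bonacich centrality divided by $\sqrt n$, provided the discount factor stays below a fixed fraction of its critical value. The original proofs rest on a matrix Bernstein inequality. We prove both theorems from first principles under the original hypotheses. The probabilistic part is a two-paragraph count of walks which records only whether each step is new or repeated, and the only tail bound used is Markov's inequality. At any fixed confidence level, the argument also removes a factor of $\sqrt{\log n}$ from the original rate of convergence.
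\end{abstract}

\section{Introduction}

Equilibrium behavior in many network models is described by a centrality measure. In the game of \citet{Ballester06}, for instance, each player's effort is proportional to her Katz-Bonacich centrality. An analyst who knows how likely each link is, but not which links have formed, would like to compute centralities from the link probabilities alone.

The two main theorems of \citet{Dasaratha20} say when this gives approximately the right vector of centralities. Links must be independent, and the largest eigenvalue of the matrix $\bar A$ of link probabilities must dominate $\sqrt{\Delta\log n}$, where $\Delta$ is the maximum expected degree. Eigenvector centrality also requires a non-vanishing spectral gap, and Katz-Bonacich centrality requires a discount factor below a fixed fraction of its critical value. The difficulty in both theorems is to show that the realized adjacency matrix $A$ is close to $\bar A$ in operator norm. The original paper imports this fact from \citet{Chung11}, who derive it from a Bernstein inequality for random matrices.

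This paper gives a short proof of both theorems that imports no concentration result. A high moment of $\|A-\bar A\|$ is bounded by a sum over walks of length $2k$. Because links are independent, only walks in which at most half of the steps try a new link matter. A new step contributes a factor of at most $\Delta$, and a repeated step a factor of at most $k$. So the geometric mean of the factors is at most $\sqrt{k\Delta}$ when $k\le\Delta$, and we take $k$ close to $\log n$. The count is wasteful, but what it wastes is exactly the factor $\sqrt{\log n}$ that the hypothesis provides. A few lines of linear algebra then finish each theorem.

Sections~\ref{model} and~\ref{measures} set up the model and the centrality measures. Section~\ref{results} states the theorems and a rate of convergence, and Section~\ref{conclusion} concludes. Appendix~\ref{proofs} contains the complete proofs, and Appendix~\ref{extensions} adapts them to bounded edge weights and clustering.

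\subsection{Related Literature}

Theorems~\ref{eig} and~\ref{katz} below are due to \citet{Dasaratha20}. Related results were obtained by \citet{Avella20} for graphons and by \citet{Xu24} for networks assembled from random subgraphs. We keep the plan common to these papers, which is a norm bound followed by a perturbation argument. The main saving is in the norm bound.

One existing route to that bound goes through sums of general random matrices. \citet{Oliveira09} and \citet{Chung11} obtain $\|A-\bar A\|=O(\sqrt{\Delta\log n})$, for $\Delta$ at least a suitable multiple of $\log n$, from matrix Bernstein inequalities. The usual proofs of these inequalities depend on the Golden-Thompson inequality or on Lieb's concavity theorem \citep[see][]{Tropp12}. The elementary treatment of \citet{Tropp16} avoids both, but still needs symmetrization, a trace inequality for products of non-commuting matrices, and a matrix Khintchine inequality. None of these steps appears here.

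The other route is the trace method of \citet{Wigner58} and \citet{Furedi81}, to which our proof belongs. For unequal link probabilities, \citet{Lu13} combine this method with the enumeration of walks in \citet{Vu07}. Their bound is sharper than ours, but it requires $\Delta$ to grow faster than $\log^4 n$, and so does not cover all the networks in Dasaratha's theorems. \citet{Bandeira16} also obtain sharper bounds, by comparing walk sums with those of a Gaussian matrix and then using Slepian's lemma and Gaussian concentration. Like these authors, we charge a row sum to each exploratory step of a walk. We do not need to enumerate the shapes of walks or to make a Gaussian comparison.

It is well known that a rough count of walks loses only logarithmic factors \citep[Section 2.3]{Tao12}. The closest precedent for our count is Lemma 2.6 of \citet*{Hsieh23}. They use the same division into new and repeated steps to bound a deterministic matrix associated with a hypergraph. Our contribution is to observe that this count, with new steps weighted by link probabilities, supplies all the probability that the centrality theorems need, over their whole range.

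The perturbation arguments are classical, and we include their short proofs. For eigenvector centrality they are one-vector cases of Weyl's inequality and of the theorem of \citet{Davis70}, which \citet{Avella20} also use. We measure the perturbation on a fixed vector, a form whose advantages are emphasized by \citet{Zhong18}. For Katz-Bonacich centrality, the standard resolvent identity replaces the truncated power series and induction of the original proof.

\section{Model}\label{model}

\subsection{Notation}

There are $n\ge2$ agents. We write $\|\cdot\|$ for the Euclidean norm of a vector and the induced norm of a matrix, and $\mathbf 1$ for the vector of ones. Logarithms are natural.

A \textbf{walk} of length $t$ is any sequence of agents $(i_0,\ldots,i_t)$, whether or not consecutive agents are linked. The step from $i$ to $j$ \textbf{uses} the unordered pair $\{i,j\}$, where $i=j$ is allowed.

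Besides the spectral theorem, we need one basic fact. If $M$ is symmetric with non-negative entries, then $\|M\|$ is an eigenvalue of $M$ with a non-negative eigenvector, and $\|M\|$ is at most the largest row sum of $M$.\footnote{Take a unit eigenvector $\bx$ with eigenvalue $\pm\|M\|$ and set $y_i=|x_i|$. Then $\by^\top M\by\ge|\bx^\top M\bx|=\|M\|$, which forces $M\by=\|M\|\by$. Reading this equation at a largest coordinate of $\by$ gives the bound by row sums.}

\subsection{Random Networks}

Let $\bar A$ be a non-zero symmetric matrix with entries in $[0,1]$. The adjacency matrix $A$ is symmetric, and its entries $A_{ij}$ for $i\le j$ are independent Bernoulli variables with means $\bar A_{ij}$.\footnote{\citet{Dasaratha20} takes all link probabilities to be positive. We do not need this, so self-links can be excluded by setting $\bar A_{ii}=0$.} Define
\[
W=A-\bar A\qquad\text{and}\qquad \Delta=\max_i\sum_j\bar A_{ij}.
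\]
We list the eigenvalues of the two matrices, with multiplicity, so that
\[
\|A\|=\lambda_1\ge|\lambda_2|\ge\cdots\ge|\lambda_n|
\qquad\text{and}\qquad
\|\bar A\|=\lb_1\ge|\lb_2|\ge\cdots\ge|\lb_n|.
\]
In particular, $0<\lb_1\le\Delta$.

A \textbf{sequence of random networks} specifies such a pair $(\bar A,A)$ for each of infinitely many population sizes $n$. We suppress the dependence on $n$.

\section{Centrality Measures}\label{measures}

The following definitions \citep{Katz53,Bonacich87} apply to any symmetric matrix $M$ with non-negative entries, and so to both $A$ and $\bar A$.

\begin{definition}
For a discount factor $\phi>0$ with $\phi\|M\|<1$, the vector of \textbf{Katz-Bonacich centralities} $\bc(M,\phi)$ is the unique solution of $\bc=\mathbf 1+\phi M\bc$.
\end{definition}

\begin{definition}
The vector of \textbf{eigenvector centralities} $\bv(M)$ is a non-negative unit vector with $M\bv(M)=\|M\|\bv(M)$.
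\end{definition}

The vector $\bv(M)$ is unique when $\|M\|$ is a simple eigenvalue. Otherwise any choice will do.

\section{Centrality on Random Networks}\label{results}

We first recall the two conditions of \citet{Dasaratha20}.

\begin{definition}
A sequence of random networks has \textbf{non-vanishing spectral gap} if, for some fixed $\delta>0$, we have $|\lb_2|<(1-\delta)\lb_1$ for every $n$.
\end{definition}

\begin{definition}
A sequence of random networks has \textbf{large enough eigenvalues} if $\lb_1/\sqrt{\Delta\log n}\to\infty$.
\end{definition}

The first condition separates the leading eigenvector of $\bar A$ from its competitors. The second makes the noise $W$ negligible next to $\bar A$, as the following lemma shows.

\begin{lemma}\label{norm}
For every integer $k$ with $1\le k\le\Delta$,
\[
\Prob\bigl(\|W\|\ge4\sqrt{k\Delta}\bigr)\le n\,4^{-k}.
\]
Hence $\|W\|/\lb_1\to0$ in probability along any sequence with large enough eigenvalues.
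\end{lemma}

Up to constants, this is the bound of \citet{Oliveira09} and \citet{Chung11}. We prove it directly by the count described in the introduction. It is the only probabilistic input to the two theorems.

\begin{theorem}[Dasaratha]\label{eig}
Consider a sequence of random networks with non-vanishing spectral gap and large enough eigenvalues, and fix $\epsilon>0$. For all large $n$, with probability at least $1-\epsilon$,
\[
\lambda_1>|\lambda_2|\qquad\text{and}\qquad\|\bv(A)-\bv(\bar A)\|<\epsilon.
\]
\end{theorem}

When $W$ is small, $A$ inherits a spectral gap from $\bar A$, and $\bv(\bar A)$ nearly solves the eigenvector equation for $A$. The gap forces such a near-solution to lie close to $\bv(A)$.

\begin{theorem}[Dasaratha]\label{katz}
Consider a sequence of random networks with large enough eigenvalues and discount factors $\phi=\phi(n)>0$ with $\limsup_n\phi\lb_1<1$, and fix $\epsilon>0$. For all large $n$, with probability at least $1-\epsilon$,
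\[
\phi\|A\|<1\qquad\text{and}\qquad\|\bc(A,\phi)-\bc(\bar A,\phi)\|<\epsilon\sqrt n.
\]
\end{theorem}

Here we subtract the equations defining the two centrality vectors and take norms.

\medskip
\textbf{Rate of Convergence:} In both proofs, the final error depends only on what $W$ does to one deterministic vector. A variance calculation therefore gives a rate.

\begin{corollary}\label{rate}
Fix $\epsilon\in(0,1)$. For all large $n$, each of the following bounds holds with probability at least $1-\epsilon$.

(i) Under the hypotheses of Theorem~\ref{eig},
\[
\|\bv(A)-\bv(\bar A)\|\le\frac{4}{\delta\sqrt\epsilon}\cdot\frac{\sqrt\Delta}{\lb_1}.
\]

(ii) Under the hypotheses of Theorem~\ref{katz}, with $0<\kappa<1-\limsup_n\phi\lb_1$ fixed,
\[
\|\bc(A,\phi)-\bc(\bar A,\phi)\|\le\frac{3}{\kappa^2\sqrt\epsilon}\cdot\frac{\sqrt{n\Delta}}{\lb_1}.
\]
\end{corollary}

The rate stated by \citet{Dasaratha20} for eigenvector centrality has order $\sqrt{\Delta\log n}/\lb_1$. For fixed $\epsilon$, part (i) removes the logarithm.

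\medskip
\textbf{Example:} If every link has the same fixed probability $p>0$, then $\Delta=\lb_1=np$ and $\lb_2=0$. With $\phi=1/(2np)$, the corollary bounds the two errors in probability by $O(n^{-1/2})$ and $O(1)$. This agrees with the simulations for $p=1/4$ in \citet{Dasaratha20}. As $n$ doubles from $500$ to $1000$, the average eigenvector error there falls from $0.0773$ to $0.0548$, a factor of about $\sqrt2$. The average Katz-Bonacich error moves only from $1.757$ to $1.744$.

\section{Conclusion}\label{conclusion}

Dasaratha's theorems can be proved with the spectral theorem, Markov's inequality and a count of new and repeated steps. The count can be so rough because the large enough eigenvalues condition already allows for a factor of $\sqrt{\log n}$. That factor does not carry over to the errors at a fixed confidence level, which are controlled by a single variance.

\appendix

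\section{Proofs}\label{proofs}

\begin{proof}[Proof of Lemma~\ref{norm}]
Since $W$ is symmetric,
\[
\|W\|^{2k}\le\tr W^{2k}=\sum W_{i_0i_1}W_{i_1i_2}\cdots W_{i_{2k-1}i_{2k}},
\]
where the sum is over walks with $i_{2k}=i_0$. Call a step \emph{new} if no earlier step used the same pair. Define the \emph{weight} of a walk to be the product of $\bar A_{ij}$ over its new steps $i\to j$. By independence, the expectation of each term factors over the distinct pairs used. A pair used once contributes $\E W_{ij}=0$. A pair used $m\ge2$ times contributes $\E W_{ij}^m$, and $|\E W_{ij}^m|\le\E W_{ij}^2\le\bar A_{ij}$ because $|W_{ij}|\le1$. A walk that uses each of its pairs at least twice has at most $k$ new steps. So $\E\|W\|^{2k}$ is at most the total weight of all walks of length $2k$ with at most $k$ new steps.

Fix the set $F\subseteq\{1,\ldots,2k\}$ of times at which the new steps occur, with $|F|\le k$. Let $S_t$ be the total weight of the walks of length $t$ whose new steps occur exactly at the times in $F\cap\{1,\ldots,t\}$, so that $S_0=n$. If $t\in F$, then $S_t\le\Delta S_{t-1}$, because each row of $\bar A$ sums to at most $\Delta$. If $t\notin F$, then $S_t\le kS_{t-1}$, because the step reuses one of at most $k$ pairs, and that pair determines the next agent. Since $|F|\le k\le\Delta$,
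\[
S_{2k}\le n\,\Delta^{|F|}k^{2k-|F|}\le n(k\Delta)^k.
\]
There are at most $4^k$ sets $F$, so $\E\|W\|^{2k}\le n(4k\Delta)^k$. Markov's inequality gives the first claim.

For the second claim, take $k=\lceil\log n\rceil$. Because $\lb_1\le\Delta$, we have $\Delta/\log n\ge\lb_1^2/(\Delta\log n)\to\infty$, and so $k\le\Delta$ for large $n$. Finally, $n4^{-k}\to0$ and $4\sqrt{k\Delta}/\lb_1\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{eig}]
Write $\bv=\bv(A)$ and $\bar\bv=\bv(\bar A)$. Suppose $\|W\|\le\delta\lb_1/2$, which by Lemma~\ref{norm} has probability tending to one. The plane spanned by the first two eigenvectors of $A$ contains a unit vector $\bz$ orthogonal to $\bar\bv$. Therefore
\[
|\lambda_2|\le\|A\bz\|\le|\lb_2|+\|W\|<(1-\delta/2)\lb_1\le\|\bar A\|-\|W\|\le\lambda_1.
\]

Now write $\bar\bv=a\bv+\br$ with $\br$ orthogonal to $\bv$. The component of $W\bar\bv=(A-\lb_1I)\bar\bv$ orthogonal to $\bv$ is $(A-\lb_1I)\br$, so
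\[
\|W\bar\bv\|\ge(\lb_1-|\lambda_2|)\|\br\|\ge\tfrac12\delta\lb_1\|\br\|.
\]
Both $\bv$ and $\bar\bv$ are non-negative unit vectors. Hence $0\le a\le1$ and $\|\bv-\bar\bv\|^2=2(1-a)\le2(1-a^2)=2\|\br\|^2$. It follows that
\begin{equation}\label{eq:eig}
\|\bv-\bar\bv\|\le\frac{2\sqrt2\,\|W\bar\bv\|}{\delta\lb_1}\le\frac{2\sqrt2}{\delta}\cdot\frac{\|W\|}{\lb_1}.
\end{equation}
The right-hand side tends to zero in probability by Lemma~\ref{norm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{katz}]
Fix $0<\kappa<1-\limsup_n\phi\lb_1$, and take $n$ large enough that $\phi\lb_1\le1-\kappa$. Suppose $\|W\|\le\kappa\lb_1/2$, which by Lemma~\ref{norm} has probability tending to one. Then $\phi\|A\|\le1-\kappa/2$, so $\bc=\bc(A,\phi)$ and $\bar\bc=\bc(\bar A,\phi)$ are both defined. They satisfy
\[
\bar\bc=\mathbf 1+\phi\bar A\bar\bc
\qquad\text{and}\qquad
\bc-\bar\bc=\phi A(\bc-\bar\bc)+\phi W\bar\bc.
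\]
Taking norms in the first equation gives $\|\bar\bc\|\le\sqrt n/\kappa$. Taking norms in the second and using $\phi\le1/\lb_1$ gives
\begin{equation}\label{eq:katz}
\|\bc-\bar\bc\|\le\frac{2\,\|W\bar\bc\|}{\kappa\lb_1}\le\frac{2}{\kappa^2}\cdot\frac{\|W\|}{\lb_1}\,\sqrt n.
\end{equation}
Lemma~\ref{norm} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{rate}]
The entries within each row of $W$ are independent with mean zero. So for any deterministic vector $\bx$,
\[
\E\|W\bx\|^2=\sum_{i,j}x_j^2\,\E W_{ij}^2\le\Delta\|\bx\|^2.
\]
By Markov's inequality, $\|W\bx\|\le\sqrt{2\Delta/\epsilon}\,\|\bx\|$ with probability at least $1-\epsilon/2$. For large $n$, each of \eqref{eq:eig} and \eqref{eq:katz} holds with probability at least $1-\epsilon/2$ under the corresponding hypotheses. Take $\bx=\bar\bv$ for part (i), and take $\bx=\bar\bc$, with $\|\bar\bc\|\le\sqrt n/\kappa$, for part (ii).
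\end{proof}

\section{Extensions}\label{extensions}

\citet{Dasaratha20} also considers weighted edges and networks in which triangles form as units, and \citet{Xu24} treat general subgraphs using matrix concentration inequalities. When the building blocks are bounded and their weights add, the same count applies.

\begin{proposition}
Fix $d>0$, independent of $n$. Suppose $A=\sum_sX_sM_s$ is a finite sum, where the $X_s$ are independent random variables in $[0,1]$ and the $M_s$ are deterministic symmetric matrices with non-negative entries and row sums at most $d$. Then Theorems~\ref{eig} and~\ref{katz} hold, under the same hypotheses on $\bar A=\E A$ and $\phi$.
\end{proposition}

Independent edge weights in $[0,d]$ are one special case. Independently formed links and triangles are another, with $d=2$.

\begin{proof}
Let $p_s=\E X_s$, so that $W=\sum_s(X_s-p_s)M_s$. For $m\ge2$ we have $|\E(X_s-p_s)^m|\le\E(X_s-p_s)^2\le p_s$. Expand $\tr W^{2k}$ over walks in which each step carries a label $s$, and call a step new if its label has not appeared earlier. Give a step $i\to j$ with label $s$ the factor $p_s(M_s)_{ij}$ if it is new and $(M_s)_{ij}$ otherwise. The weight of a labeled walk is the product of these factors.

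As in Lemma~\ref{norm}, $\E\|W\|^{2k}$ is at most the total weight of the labeled walks with at most $k$ new steps. Once the times of the new steps are fixed, a new step multiplies the total weight by at most $\max_i\sum_{s,j}p_s(M_s)_{ij}=\Delta$. Any other step reuses one of at most $k$ labels, and so multiplies it by at most $kd$. Thus $\E\|W\|^{2k}\le n(4kd\Delta)^k$ whenever $kd\le\Delta$. Taking $k=\lceil\log n\rceil$ shows as before that $\|W\|/\lb_1\to0$ in probability. The proofs of the two theorems use nothing else about $A$ and $\bar A$ beyond symmetry, non-negativity and the stated hypotheses.
\end{proof}

\end{document}
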